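# EXACT MINIMAX RISK IN A CONDITIONAL MEAN MODEL UNDER IBRAGIMOV'S MIXING CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $E(Y-\mu(W,\theta)\mid X)=0$, with $\mu$ known and smooth in $\theta$. The data are stationary with $\sum_j\alpha(j)^{\delta/(2+\delta)}\le A$, and the errors have $(2+\delta)$-th absolute moment at most $B$. At every regularly identified law where both inequalities are strict, we find the exact local asymptotic minimax quadratic risk for a linear function of $\theta$, over neighborhoods defined by finite-dimensional distributions. This risk is strictly larger than the optimal-instrument bound of Chamberlain and Hansen, even at independent data. Estimates that use only the data and $(A,B,\delta)$ come arbitrarily close to it.

The main tool is a variance inequality, with best constant $2(1+\delta)/(2+\delta)$, for mixing variables that tend to zero in probability. It also gives the exact worst-case constant in the uniform rate $n^{-1/2}h_n^{-s}$ of centered kernel averages, for compactly supported kernels with nonnegative Fourier transform and bounded design densities. Finally, in a location model, no estimate attains the classical bound at every law of the class.

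2020 Mathematics Subject Classification: Primary 62G20, Secondary 62G08, 62M10.

Keywords and phrases: conditional mean, semiparametric model, α-mixing, minimax risk, optimal instrument, kernel estimate.

## 1. Introduction

Let $G(z,\theta)$ be a known function and $m(x,\theta)=E(G(Z,\theta)\mid X=x)$, where $X\in R^s$. Han, Zhang, Feng and Zhang [7] studied kernel estimates of $m$ as a step toward estimating $\theta$. They assumed $2+\delta$ moments and Ibragimov's condition $\sum_j\alpha(j)^{\delta/(2+\delta)}<\infty$ [10]. By a Fourier argument, which goes back to Bierens [2], they bounded the uniform stochastic error by $n^{-1/2}h_n^{-s}$. Faster rates are known under stronger assumptions [8].

In this paper we ask how well $\theta$ itself can be estimated under the mixing and moment assumptions of [7]. The model is

$$E(G(Z,\theta)\mid X)=0,\qquad G(z,\theta)=y-\mu(w,\theta),\tag{1}$$

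where $Z=(Y,W)$ is a Euclidean vector, $Y$ is real, $X$ is a subvector of $W$, and $\theta\in\Theta\subset R^b$. It covers nonlinear regression and instrumental variables. The errors may be heteroskedastic and serially correlated.

For independent data, Chamberlain [5] showed that the efficiency bound is the variance of the best instrumental variable estimate. Kernel methods attain it [11]. Hansen [9] introduced the corresponding bound for time series within the class of moment estimates. Carrasco and Florens [4] proved semiparametric efficiency for Markov data, and [16] gives convolution and local minimax lower bounds for moment restrictions under strong mixing.

We show that if only the mixing sum and the moment are bounded, the local minimax risk has a second term, and we compute it exactly (Theorem 1). At independent data the best instrument is Chamberlain's instrument clipped at an explicit level (Corollary 1). The same constant gives the exact worst case of the bound in [7] for positive definite kernels (Theorem 2). In a location model, the classical bound cannot be attained even pointwise throughout the class (Theorem 3).

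Criteria of the form "variance plus a squared norm" are familiar from shrinking contamination neighborhoods [12] and local misspecification [1]. Here every law satisfies (1) exactly, the penalty comes from dependence, and the bound holds for all estimates. Our variance inequality supplies the best constant, for variables tending to zero in probability, in a bound that follows from Rio's covariance inequality [13]. Rare long runs are a standard source of extremal mixing examples, as in [6]. Theorem 3 is in the spirit of Ritov and Bickel [14].

## 2. Estimation and Main Result

Fix $\delta,A,B>0$ and put

$$p=2+\delta,\qquad r=\delta/(2+\delta)=1-2/p.$$

For a law $Q$ of $\{Z_t\}$, let $\alpha_Q(j)$ be the supremum of $|Q(E\cap F)-Q(E)Q(F)|$ over $E\in\sigma(Z_t,t\le0)$ and $F\in\sigma(Z_t,t\ge j)$.

**Conditions:**

**C1.** $Q$ is strictly stationary and $A_Q:=\sum_{j\ge1}\alpha_Q(j)^r\le A$.

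**C2.** Under $Q$, equation (1) has exactly one solution $\theta(Q)\in\Theta$. The error $e_t=G(Z_t,\theta(Q))$ satisfies $B_Q:=E_Q|e_0|^p\le B$.

**C3.** $\Theta$ is compact and convex. The function $\mu$ is measurable, and its $\theta$-gradient $\dot\mu$ is bounded and Lipschitz in $\theta$, uniformly in $w$.

**C4.** The law $P$ satisfies C1 and C2 with $A_P<A$ and $B_P<B$. The point $\theta_0=\theta(P)$ is interior to $\Theta$. With $D(x)=E_P(\dot\mu(W,\theta_0)\mid X=x)$, the matrix $E_P[D(X)D(X)']$ is nonsingular.

**C5.** $K$ has compact support and $K(u)=\int e^{i\omega'u}\varphi(\omega)\,d\omega$ with $\varphi\ge0$ integrable. Also $h_n\to0$ and $nh_n^s\to\infty$.

Let $\mathcal P$ be the class of laws satisfying C1 and C2. Put $d(P,Q)=\sum_j2^{-j}d_j(P,Q)$, where $d_j$ is the total variation distance between the two laws of $(Z_1,\dots,Z_j)$. Fix $c\in R^b\setminus\{0\}$. The *local risk* at $P$ of estimates $T_n$ of $c'\theta$ is

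$$\mathcal R(T)=\lim_{L\to\infty}\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_{Q\in\mathcal P,\ d(P,Q)<\epsilon}E_Q\min\{L,\ n(T_n-c'\theta(Q))^2\}.\tag{2}$$

For a bounded instrument $a(x)$, define

$$\Omega(a)=\sum_{t=-\infty}^{\infty}E_P[a(X_0)e_0\,a(X_t)e_t].$$

The classical bound is $V_0(P)=\inf\{\Omega(a):E_P[aD]=c\}$. Define

$$\lambda=(1+r)(A-A_P)(B-B_P)^{2/p},\qquad V=\inf\{\Omega(a)+\lambda\|a\|_\infty^2:\ E_P[aD]=c\}.\tag{3}$$

Since $|c|\le\|a\|_\infty E_P|D|$ for every feasible $a$, we have $V\ge V_0(P)+\lambda|c|^2/(E_P|D|)^2$.

We next define the estimates. Fix an integer $k$. Partition each Euclidean space into the dyadic cubes of side $2^{-k}$ on which all coordinates lie in $[-k,k)$, together with one remaining cell. Let $\chi(x)\in R^{N_k}$ be the vector of cell indicators in $R^s$. We identify $a\in R^{N_k}$ with the step function $a'\chi$.

Put $\bar g(\theta)=n^{-1}\sum_t\chi(X_t)G(Z_t,\theta)$, and let $\tilde\theta$ minimize $|\bar g(\theta)|_1$. Write $y^{(M)}$ for $y$ clipped to $[-M,M]$, and set

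$$\tilde e_t=G(Z_t,\tilde\theta)^{(k)},\qquad \hat D=\frac1n\sum_t\chi(X_t)\dot\mu(W_t,\tilde\theta)',\qquad \hat\Omega(a)=\frac1{nk}\sum_{t=0}^{n-k}\Big(\sum_{u=t+1}^{t+k}a(X_u)\tilde e_u\Big)^2.$$

Let $\hat\alpha(j)$ be the strong mixing coefficient between the string of cells of $Z_{t-k+1},\dots,Z_t$ and that of $Z_{t+j},\dots,Z_{t+j+k-1}$, under their empirical joint law. Put

$$\hat\lambda=(1+r)\Big(A-\sum_{j=1}^k\hat\alpha(j)^r\Big)_+\Big(B-\frac1n\sum_t|\tilde e_t|^p\Big)_+^{2/p}.$$

Let $\hat a$ minimize $\hat\Omega(a)+\hat\lambda|a|_\infty^2+|a|_2^2/(kN_k)$ subject to $\hat D'a=c$, with $\hat a=0$ if the constraint cannot be met. The estimate is

$$T_n^{(k)}=c'\tilde\theta+\hat a'\bar g(\tilde\theta).\tag{4}$$

For a stationary sequence $\xi$, define the seminorm $\|\xi\|_*$ by $\|\xi\|_*^2=\sup_n n^{-1}\operatorname{Var}(\sum_{t=1}^n\xi_t)$.

**Lemma 1.** *For each $i$, let $\xi_i=\{\xi_{i,t}\}$ be a strictly stationary complex sequence with mixing coefficients $\alpha_i$. Suppose that $\xi_{i,0}\to0$ in probability and, for finite $A',B'$,*

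$$\limsup_iE|\xi_{i,0}|^p\le B',\qquad \lim_{m\to\infty}\limsup_i\sum_{j>m}\alpha_i(j)^r\le A'.$$

*Then*

$$\limsup_i\|\xi_i\|_*^2\le(1+r)A'B'^{2/p}.\tag{5}$$

The constant is attained by the following *run sequence*. Mark each date independently with probability $\beta$, and give the marks independent, identically distributed signs. Let $R_t$ be the sign of the latest mark in $(t-\ell,t]$, or $0$ if there is none. Put $q=\Pr(R_t\ne0)=1-(1-\beta)^\ell$.

**Lemma 2.** *The run sequence satisfies $\alpha(j)\le\min\{q,\beta(\ell-j)_+\}$. Suppose that $A',B'>0$, and determine $\beta$ and $M$ from $\ell$ by*

$$\beta^r\ell^{1+r}=(1+r)A',\qquad \beta\ell M^p=B'.\tag{6}$$

*Then $\sum_{j\ge1}\alpha(j)^r\le A'$, $E|MR_0|^p\le B'$ and $\beta\ell^2M^2=(1+r)A'B'^{2/p}$. As $\ell\to\infty$, we have $q\sim\beta\ell\to0$. If also the signs are symmetric and $\ell/n\to0$, then*

$$n^{-1}\operatorname{Var}\Big(\sum_{t=1}^nMR_t\Big)\to(1+r)A'B'^{2/p}.$$

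**Lemma 3.** *Suppose that conditions C3 and C4 hold, $Q_n\in\mathcal P$ and $d(P,Q_n)\to0$. Then $\theta(Q_n)\to\theta_0$, and $\tilde\theta-\theta(Q_n)=O_p(n^{-1/2})$ for each sufficiently large fixed $k$. For every bounded $a$,*

$$\limsup_nE_{Q_n}\Big(n^{-1/2}\sum_{t=1}^na(X_t)e_t\Big)^2\le\Omega(a)+\lambda\sup_x|a(x)|^2.\tag{7}$$

**Theorem 1.** *Suppose that conditions C3 and C4 hold. Then*

$$\inf_T\mathcal R(T)=\lim_{k\to\infty}\mathcal R(T^{(k)})=V,\tag{8}$$

*where the infimum is over all sequences of estimates. The lower bound also holds with $\liminf_n$ in (2).*

**Corollary 1.** *Suppose in addition that the $Z_t$ are independent under $P$, $b=c=1$, and $\sigma^2(X)=E_P(e_0^2\mid X)>0$ almost surely. Let $t_0>0$ solve $E_P(|D|-t_0\sigma^2)_+=\lambda t_0$. Then the infimum in (3) is attained by a multiple of the clipped instrument $(D/\sigma^2)^{(t_0)}$, and*

$$V^{-1}=E_P\big[|D|\min\{|D|/\sigma^2,\ t_0\}\big].$$

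The next theorem concerns the kernel average of [7] at a fixed $\theta$, and does not assume (1). Write $G_t=G(Z_t,\theta)$ and

$$\hat g(x)=\frac1{nh_n^s}\sum_{t=1}^nG_tK\Big(\frac{X_t-x}{h_n}\Big).$$

Fix $c_0\ge1$. Let $\mathcal K$ be the class of all laws of $\{(G_t,X_t)\}$ that satisfy C1 and $E|G_0|^p\le B$, and under which $X_0$ has a density on $[0,1]^s$ bounded by $c_0$.

**Theorem 2.** *Suppose that condition C5 holds. Then*

$$\lim_{n\to\infty}nh_n^{2s}\sup_{Q\in\mathcal K}E_Q\sup_x|\hat g(x)-E_Q\hat g(x)|^2=\frac{2(1+\delta)}{2+\delta}\,A\,B^{2/(2+\delta)}K(0)^2.\tag{9}$$

*The limit is unchanged if $X_0$ is required to be uniform and $E(G_0\mid X_0)=0$.*

**Theorem 3.** *Let $W=X\in[0,1]$, $\mu(w,\theta)=\theta$, $\Theta=[-1,1]$ and $c=1$. Suppose that $\sqrt n(T_n-\theta(Q))$ converges in law to $N(0,V_0(Q))$ under every finitely dependent $Q\in\mathcal P$ with uniform design. Then there is a law $Q\in\mathcal P$ with uniform design under which $\sqrt n(T_n-\theta(Q))$ is not bounded in probability.*

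**Remark.** The risk $V$ has two parts. The first is the usual long-run variance. The second comes from rare runs of large errors. Such runs change the finite-dimensional distributions arbitrarily little, and they can be placed where the instrument is largest. For a mean with no covariates, $V$ is the long-run variance plus $\lambda$.

If the $\alpha_Q(j)^r$ were bounded by one fixed summable sequence, Lemma 1 would apply with $A'=0$ and the second term in (7) would vanish. Theorem 1 is therefore consistent with the classical results.

The estimates (4) use $A$, $B$ and $\delta$, and they reach $V$ only in the limit $k\to\infty$. The class $\mathcal P$ imposes no identity between dates, such as $X_{t+1}=Y_t$, and the lower bound is not claimed for submodels that do.

## 3. Proof

Put $\alpha(0)=1/4$. For real variables $U,U'$ at lag $j$, Rio's inequality [13, Theorem 1.1] gives

$$|\operatorname{Cov}(U,U')|\le4\int_0^{\alpha(j)}U^*(x)U'^*(x)\,dx,$$

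where $U^*$ is the decreasing rearrangement of $|U|$. Write $\|U\|_{p,\infty}=\sup_uu\Pr(|U|>u)^{1/p}\le\|U\|_p$. It follows, also for complex variables, that

$$|\operatorname{Cov}(U,U')|\le C\|U\|_{p,\infty}\|U'\|_{p,\infty}\,\alpha(j)^r,\tag{10}$$

$$|\operatorname{Cov}(U,U')|\le C\|U\|_\infty\|U'\|_p\,\alpha(j)^{1-1/p},\tag{11}$$

$$|\operatorname{Cov}(U,U')|\le C\|U\|_\infty\|U'\|_\infty\min\{\alpha(j),\Pr(U'\ne0)\}.\tag{12}$$

By monotonicity, a bound on $\sum\alpha(j)^r$ gives $\alpha(j)\le Cj^{-1/r}$. We also use that mixing coefficients are subadditive over countably many independent sequences [3, Theorem 5.2].

**Proof of Lemma 1.** Pass to a subsequence along which the upper limit in (5) is a limit, and drop the index $i$.

*Step 1. Reduction to finitely many scales.* Fix $\epsilon>0$. Call an integer $k$ *heavy* if

$$2^{kp}\Pr(2^{k-1}<|\xi_0|\le2^k)>\epsilon^p.$$

The part of $\xi$ on the other levels has $\|\cdot\|_{p,\infty}\le2\epsilon$. By (10), its seminorm $\|\cdot\|_*$ is at most $C\epsilon$, with $C$ free of $\epsilon$.

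The number of heavy levels is bounded by the moment condition. They all tend to $+\infty$, because $\xi_0\to0$ in probability. Along a further subsequence their number is constant, and each difference between consecutive heavy levels is constant or tends to infinity. Group together the levels whose differences are constant.

The heavy part of $\xi$ is then a finite sum $\sum_g\xi^g$ with

$$|\xi_t^g|\le M_g,\qquad \Pr(\xi^g_0\ne0)\le C_1M_g^{-p},\qquad M_g\to\infty,$$

and $M_g/M_{g'}\to0$ for $g<g'$. Here and below, $C_1$ denotes constants that may depend on $\epsilon$ and the subsequence.

By (12) and $\min(\alpha,x)\le\alpha^rx^{2/p}$, the covariance of $\xi^g$ and $\xi^{g'}$ at lag $j$ is at most $C_1(M_g/M_{g'})\alpha(j)^r$ in modulus. Hence

$$\Big\|\sum_g\xi^g\Big\|_*^2\le\sum_g\|\xi^g\|_*^2+o(1).\tag{13}$$

*Step 2. Block averages at one scale.* Fix $g$ and write $M=M_g$. For $0<\eta<1$, put $l=\lceil\eta M^\delta\rceil$ and $N=\lceil\eta^{-2}\rceil$. By (12), the lags beyond $Nl$ contribute at most

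$$CM^2\sum_{t>Nl}\alpha(t)\le CM^2\alpha(Nl)^{1-r}\le CM^2(Nl)^{-2/\delta}\le C\eta^{2/\delta}.$$

Also $Nl\,|E\xi^g_0|^2\to0$. With $U_j=l^{-1}\sum_{t=jl+1}^{(j+1)l}|\xi^g_t|$, stationarity gives

$$\|\xi^g\|_*^2\le l\sum_{|j|\le N}E[U_0U_j]+C\eta^{2/\delta}+o(1).\tag{14}$$

We have $EU_0^p\le E|\xi_0|^p$, $EU_0\le C_1M^{1-p}$ and $lEU_0^2\le C_1\eta$.

Call $j$ *active* if $U_j>M/N$. For fixed $\eta$ this has probability $O(M^{-p})$. The pairs with an inactive member contribute at most

$$2l(2N+1)(M/N)EU_0\le C_1\eta$$

to (14). By $2U_0U_j\le U_0^2+U_j^2$ and stationarity, the active pairs contribute at most

$$l\,E\big[U_0^2\,1\{0\text{ active}\}\,\#\{j:|j|\le N,\ j\text{ active}\}\big].\tag{15}$$

*Step 3. Clusters.* Join two active indices when their distance is at most $N$. The convex hulls of the connected components, together with the remaining singletons, form a stationary partition of the integers into intervals.

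Let $\Lambda_0$ be the length of the interval containing $0$, and let $\Lambda=\min(\Lambda_0,2N+1)$. Then (15) is at most $lE[U_0^2\Lambda]$.

By stationarity, given a finite $\Lambda_0$, the position of $0$ in its interval is uniform. An infinite interval is almost surely the whole line. So, for $j\ge1$, the indices $0$ and $j$ share an interval with probability $E(1-j/\Lambda_0)_+$. When they do, both $[-N,0]$ and $[j,j+N]$ contain an active index. Therefore

$$E(1-j/\Lambda)_+\le\alpha((j-1)l)+O(M^{-2p}).\tag{16}$$

Comparison of a sum with an integral gives

$$\frac{\Lambda}{1+r}\le\sum_{j\ge0}(1-j/\Lambda)_+^r\le3+\sum_{j=3}^{2N}(1-j/\Lambda)_+^r.$$

Since $2/p+r=1$, Hölder's inequality gives

$$E[U_0^2(1-j/\Lambda)_+^r]\le(E|\xi_0|^p)^{2/p}\{E(1-j/\Lambda)_+\}^r.$$

Now use (16), the monotonicity of $\alpha$, and $lM^{-2pr}\to0$. We obtain

$$\|\xi^g\|_*^2\le(1+r)B'^{2/p}\sum_{l<t\le2Nl}\alpha(t)^r+C_1(\eta+\eta^{2/\delta})+o(1).$$

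The ranges $(l,2Nl]$ belonging to different $g$ are eventually disjoint, and they move to infinity. Thus the mixing sums add up to at most $A'+o(1)$. Insert this in (13), let $\eta\to0$, and then let $\epsilon\to0$. ∎

**Proof of Lemma 2.** Erase the marks at dates $\le0$. The resulting version of $(R_t)_{t\ge j}$ is independent of the past. It differs from the original only if $(j-\ell,0]$ contains a mark. This proves the bound on $\alpha(j)$, and hence

$$\sum_{j\ge1}\alpha(j)^r\le\beta^r\ell^{1+r}/(1+r).$$

The assertions on $q$ and $M$ follow from (6) and the definition of $q$.

With symmetric signs, $E[R_0R_j]$ is the probability that the same mark governs both dates. It lies between $(1-q)\beta(\ell-|j|)_+$ and $\beta(\ell-|j|)_+$. Since $\sum_j(\ell-|j|)_+=\ell^2$, the last assertion follows. ∎

**Proof of Lemma 3.** Put $F_k(\theta)=E_P[\chi(X)G(Z,\theta)]$ and $D_k=E_P[\chi D']$. By martingale convergence,

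$$|F_k(\theta)|_1\uparrow E_P|m(X,\theta)|,\qquad |D_ku|_1\uparrow E_P|u'D|.$$

By C4 and compactness, $D_k$ has rank $b$ for large $k$, so $\theta_0$ is an isolated zero of $F_k$. Compactness of $\Theta$ then shows that it is the only zero for all large $k$.

Fix such a $k$. There is $\gamma_0>0$ such that

$$|F(\theta)-F(\vartheta)|_1\ge\gamma_0|\theta-\vartheta|\qquad(\theta\in\Theta)\tag{17}$$

whenever $F$ is close to $F_k$ in $C^1(\Theta)$ and $\vartheta$ is close to $\theta_0$.

By C3 and the moment bound, $E_{Q_n}[\chi G(Z,\cdot)]\to F_k$ in $C^1(\Theta)$. Hence $\theta(Q_n)\to\theta_0$. This argument does not use uniqueness under $Q_n$. Together with (17), it shows that any law close enough to $P$ that has a solution of (1) with error moment at most $B$ has no other solution.

By (10) and equicontinuity, $\bar g\to F_k$ in $C^1(\Theta)$ in probability. Also

$$|\bar g(\tilde\theta)|_1\le|\bar g(\theta(Q_n))|_1=O_p(n^{-1/2}).$$

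Thus (17) gives the rate for $\tilde\theta$.

To prove (7), choose $M_n\to\infty$ with $M_n^p\{d(P,Q_n)+|\theta(Q_n)-\theta_0|\}\to0$. For fixed $M$, split

$$ae=ae^{(M)}+a(e^{(M_n)}-e^{(M)})+a(e-e^{(M_n)}).$$

By (12) and dominated convergence, the normalized variance of the sum of the first part tends to its long-run variance under $P$. This tends to $\Omega(a)$ as $M\to\infty$.

By (10), the upper limit of $\|\cdot\|_*$ for the second part is at most $C\|e-e^{(M)}\|_{L^p(P)}$, which tends to zero as $M\to\infty$.

The third part tends to zero in probability. Since $|e-e^{(M_n)}|^p\le|e|^p-|e^{(M_n)}|^p$, its $p$-th moment has upper limit at most $(B-B_P)\sup|a|^p$. Each $\alpha_Q(j)$ is a supremum over cylinder events, so it is lower semicontinuous for $d$. Hence

$$\limsup_n\sum_{j>m}\alpha_{Q_n}(j)^r\le A-\sum_{j\le m}\alpha_P(j)^r.$$

Lemma 1 therefore bounds $\|\cdot\|_*^2$ for the third part by $\lambda\sup|a|^2+o(1)$.

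Finally, each covariance between the first and third parts tends to zero. By (11), these covariances are dominated by a multiple of $(1+|j|)^{-(1-1/p)/r}$, which is summable. Their sum thus tends to zero. Letting $M\to\infty$ proves (7). ∎

**Proof of Theorem 1.** *Step 1. Upper bound.* Fix a large $k$. It suffices to consider laws $Q_n\in\mathcal P$ with $d(P,Q_n)\to0$, along any subsequence of sample sizes.

Averages of bounded functions of finitely many consecutive observations have variance $O(1/n)$, uniformly over $\mathcal P$. By Lemma 3, $\hat D$, $\hat\Omega$ and $\hat\lambda$ therefore converge in probability to their population versions $D_k$, $\Omega_k$ and $\lambda_k$ under $P$.

The limiting minimization problem is strictly convex and coercive, and its constraint has full rank. So $\hat a$ converges in probability to its unique solution $a_k$. Taylor's formula and $\hat D'\hat a=c$ give

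$$\sqrt n\,(T_n^{(k)}-c'\theta(Q_n))=n^{-1/2}\sum_ta_k(X_t)e_t+o_p(1).$$

By (7), $\mathcal R(T^{(k)})\le\Omega(a_k)+\lambda|a_k|_\infty^2$.

Now let $k\to\infty$. Monotone convergence gives $\lambda_k\to\lambda$. From (10) and $k(E_P|e-e^{(k)}|)^2\to0$, we get

$$|\Omega_k(a)-\Omega(a)|\le o(1)|a|_\infty^2$$

uniformly in $a$. Since $\lambda>0$, $a_k$ minimizes $\Omega(a)+\lambda|a|_\infty^2$ over feasible step functions up to a factor $1+o(1)$.

This minimum tends to $V$. Indeed, the cell averages of a feasible $a$, set to zero on null cells, converge to $a$ almost surely and have no larger supremum. Their error in the constraint tends to zero. It is removed by adding vanishing multiples of fixed step functions, because some $D_{k_0}$ has rank $b$. Hence $\limsup_k\mathcal R(T^{(k)})\le V$.

*Step 2. Duality.* As a function of $c$, $V^{1/2}$ is a norm on $R^b$. A supporting functional gives $u\in R^b$ with $u'c=V$ and

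$$|E_P[a\,u'D]|\le V^{1/2}\{\Omega(a)+\lambda\|a\|_\infty^2\}^{1/2}\quad\text{for all bounded }a.\tag{18}$$

For a bounded function $\psi(z)$ with $E_P\psi=0$, let $\Sigma(\psi)$ be its long-run variance, and put

$$\Gamma_t\psi(x)=E_P(e_0\psi(Z_t)\mid X_0=x).$$

By (10), $\|\Gamma_t\psi\|_1\le C\alpha_P(|t|)^r$. So $\Gamma\psi=\sum_t\Gamma_t\psi$ exists in $L^1(P_X)$. Consider the convex set

$$\{\Gamma\psi+v:\ \Sigma(\psi)+\|v\|_1^2/\lambda\le V\}\subset L^1(P_X).$$

The number $E_P[a\,\Gamma\psi]$ is the long-run covariance of $ae$ and $\psi$, and bounded centered functions approximate $ae$ in $L^p$. Hence the support function of this set at $a$ is the right side of (18). By the Hahn–Banach theorem, $u'D$ lies in its closure. Given $\epsilon>0$, we can thus fix $\psi$ with

$$\Sigma(\psi)+\|u'D-\Gamma\psi\|_1^2/\lambda<V+\epsilon.\tag{19}$$

We shall realize the first term by tilting $P$, and the second by inserting runs.

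*Step 3. A tilted sequence.* Cut each edge $(t,t+1)$ of the integers independently with probability $1-\rho$. Given the cuts, fill the blocks independently. A block of length $l$ receives the density

$$1+\tau\,1\{l\le L_0\}\sum_{t=1}^l\psi(z_t)$$

with respect to the $P$-law of $(Z_1,\dots,Z_l)$. For small $|\tau|$ this defines a stationary sequence $Z_t^\circ$.

Let $w_t$ be the probability that $0$ and $t$ lie in one block of length at most $L_0$. The density of $Z_0^\circ$ with respect to $P$ is $1+\tau\bar\psi$, where

$$\bar\psi(Z_0)=\sum_tw_tE_P(\psi(Z_t)\mid Z_0)$$

is bounded. Put

$$J_1=\sum_tw_tE_P[\psi(Z_0)\psi(Z_t)],\qquad v=u'D-\sum_tw_t\Gamma_t\psi,\qquad \bar v=|v|+\eta.$$

As $L_0\to\infty$ and then $\rho\to1$, each $w_t\to1$. By (19), we can fix $\rho$ as close to $1$ as we wish, and then $L_0$, $\eta>0$, $A'<A-A_P$ and $B'<B-B_P$, so that

$$J_1+\|\bar v\|_1^2/\lambda'<V+\epsilon,\qquad \lambda'=(1+r)A'B'^{2/p}.\tag{20}$$

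The mixing coefficients of $Z^\circ$ satisfy

$$\alpha^\circ_\tau(j)\le\min\{\alpha_P(j)+C(j+1)|\tau|,\ 2\rho^{\lfloor j/2\rfloor}\}.\tag{21}$$

To see this, let $E$ and $F$ be events of the dates $\le0$ and $\ge j$, respectively.

For the first bound, remove the tilt from all blocks meeting $[0,j]$. This changes the law by at most $C(j+1)|\tau|$ in total variation. After the change, the conditional probabilities of $E$ and $F$ given the cuts depend on disjoint sets of edges, so they are independent. The conditional covariance is zero if $0$ and $j$ lie in different blocks. Otherwise, integrating out the other blocks leaves a covariance of two $[0,1]$-valued variables at lag $j$ under $P$, which is at most $\alpha_P(j)$ in modulus.

For the second bound, intersect $E$ with the event of a cut among the first $\lfloor j/2\rfloor$ edges of $[0,j]$. Intersect $F$ with the same event for the last $\lfloor j/2\rfloor$ edges. The two resulting events are independent.

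By (21) and dominated convergence,

$$\limsup_{\tau\to0}\sum_{j\ge1}\alpha^\circ_\tau(j)^r\le A_P.\tag{22}$$

*Step 4. Restoring the model.* Put $\theta_\tau=\theta_0+\tau u$. By C3,

$$E_P\big(G(Z,\theta_\tau)(1+\tau\bar\psi(Z))\mid X=x\big)=-\tau v(x)+H_\tau(x),\qquad\sup_x|H_\tau(x)|=O(\tau^2).$$

Take an independent run sequence with parameters (6), whose signs have mean $\gamma\tau$, where

$$\gamma=(1-q)\|\bar v\|_1/(qM).$$

Independently of these sequences, draw independent pairs $(Y_t',W_t')$ as follows. The vector $W_t'$ has density $\bar v(x)/\|\bar v\|_1$ with respect to the $P$-law of $W$, and

$$Y_t'=\mu(W_t',\theta_\tau)-\frac{(1-q)\|\bar v\|_1H_\tau(X_t')}{q\,\bar v(X_t')}+\varepsilon_t,$$

where the $\varepsilon_t$ are independent standard normal variables. Let $Q_\tau$ be the law of

$$Z_t=\begin{cases}Z_t^\circ,&R_t=0,\\ \big(Y_t'+MR_t\,v(X_t')/\bar v(X_t'),\ W_t'\big),&R_t\ne0.\end{cases}$$

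For every bounded $a$,

$$E_{Q_\tau}[a(X)G(Z,\theta_\tau)]=E_P\big[a\,\{(1-q)(-\tau v+H_\tau)+(1-q)(\tau v-H_\tau)\}\big]=0.$$

Thus (1) holds exactly at $\theta_\tau$. By (22), Lemma 2 and subadditivity,

$$\limsup_{\tau\to0}A_{Q_\tau}\le A_P+A'<A.$$

For large $\ell$, we also have

$$\limsup_{\tau\to0}E_{Q_\tau}|G(Z,\theta_\tau)|^p\le B_P+q(M+\|\varepsilon_0\|_p)^p<B.$$

Finally, $d_j(P,Q_\tau)\le j(1-\rho+q+C|\tau|)$. Choose $\rho$ close to $1$ and then $\ell$ large. For all small $|\tau|$, the law $Q_\tau$ then lies in any prescribed neighborhood of $P$. It belongs to $\mathcal P$ by the uniqueness noted in the proof of Lemma 3.

*Step 5. Information.* Let $\tau=h/\sqrt n$, with all other parameters fixed. Consider three independent samples:

- $\lceil(1-\rho)n+n^{2/3}\rceil$ independent blocks, with their geometric lengths;
- $\lceil\beta n+n^{2/3}\rceil$ signs;
- $\lceil qn+n^{2/3}\rceil$ pairs $(Y',W')$.

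From these and from randomization free of $\tau$, we can generate $Z_1,\dots,Z_n$ up to $o(1)$ in total variation. Indeed, the three supplies suffice with probability tending to one. The block covering date $1$ may be left untilted at a cost $O(|\tau|)$.

Each sample consists of independent draws from a family that is differentiable in quadratic mean at $\tau=0$. The joint experiment is therefore locally asymptotically normal, with information

$$J=J_1+\beta\gamma^2+qE\{u'\dot\mu(W',\theta_0)\}^2>0.$$

As $\ell\to\infty$, the last term tends to zero, and $\beta\gamma^2\to\|\bar v\|_1^2/\lambda'$ by Lemma 2. By (20), we may take $\ell$ so large that $J<V+\epsilon$.

The target is $c'\theta_\tau=c'\theta_0+\tau V$. The Hájek–Le Cam minimax theorem [15, Theorem 3.11.5] gives, for every sequence of estimates,

$$\lim_{H\to\infty}\liminf_n\sup_{|\tau|\le H/\sqrt n}E_{Q_\tau}\min\{L,n(T_n-c'\theta_\tau)^2\}\ge E\min\{L,V^2\varepsilon_0^2/J\}.$$

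The construction is available in every neighborhood of $P$. Letting $\epsilon\to0$ and then $L\to\infty$ proves the lower bound $V$. ∎

**Proof of Corollary 1.** The left side of the equation for $t_0$ is continuous, nonincreasing and positive at zero. So the root exists and is unique.

Put $a_0=(D/\sigma^2)^{(t_0)}$ and $v=D-\sigma^2a_0$. Then $\|v\|_1=\lambda t_0$, $\|a_0\|_\infty=t_0$ and $a_0v=t_0|v|$. Here $\Omega(a)=E_P[\sigma^2a^2]$. By the Cauchy–Schwarz inequality,

$$E_P[aD]=E_P[\sigma^2aa_0]+E_P[av]\le\{\Omega(a)+\lambda\|a\|_\infty^2\}^{1/2}\{\Omega(a_0)+\lambda t_0^2\}^{1/2},$$

with equality at $a=a_0$. Hence $V^{-1}=\Omega(a_0)+\lambda t_0^2=E_P[a_0D]$. ∎

**Proof of Theorem 2.** Write $h=h_n$. For the upper bound, take any $Q_n\in\mathcal K$.

First replace $G_t$ by $G_t1\{|G_t|\le M\}$, with $M$ fixed. Divide $[0,1]^s$ into $N$ parallel slabs $\Delta_j$ of width $1/N$. Let $S_j(\omega)$ be the centered sum over $t\le n$ of

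$$G_t1\{|G_t|\le M,\ X_t\in\Delta_j\}e^{i\omega'X_t}.$$

For large $n$, each kernel window meets at most two slabs. So this part of $nh^s\sup_x|\hat g-E\hat g|$ is at most

$$2\int\varphi(\omega)\max_j|S_j(\omega/h)|\,d\omega.\tag{23}$$

Let $\zeta_{j,t}$ be the real part of the uncentered summand; the imaginary part is treated in the same way. Put $\sigma_j^2=\sum_t|\operatorname{Cov}(\zeta_{j,0},\zeta_{j,t})|$. By (12), $\sigma_j^2\le CM^2N^{-2/p}$.

We also have $\sum_j\sigma_j^2\le CM^2$, by the random sign argument of [13, Chapter 1]. Indeed, $\sum_j|\operatorname{Cov}(\zeta_{j,0},\zeta_{j,t})|$ is an average of covariances between signed sums $\sum_j\pm\zeta_{j,0}$ and $\sum_j\pm\zeta_{j,t}$. These sums are bounded by $M$.

For $\nu>2$, Rio's Rosenthal inequality [13, Theorem 6.3] gives

$$E\Big|\sum_{t=1}^n(\zeta_{j,t}-E\zeta_{j,t})\Big|^\nu\le C_\nu\Big\{(n\sigma_j^2)^{\nu/2}+nM^\nu\sum_{t\ge0}(t+1)^{\nu-2}\alpha(t)\Big\}.$$

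The series is bounded over $\mathcal K$ for $\nu=2+1/\delta$. Summing over $j$ gives, uniformly in $\omega$,

$$E\max_j|S_j(\omega)|^\nu\le C_M\{n^{\nu/2}N^{-(\nu-2)/p}+Nn\}.$$

Since $N$ is arbitrary, the $L^2$ norm of the bounded part is $o(\sqrt n)$ by (23). This remains true when $M=M_n\to\infty$ slowly enough.

For the remaining part, the Fourier representation of $K$ and Minkowski's inequality bound the $L^2$ norm by

$$\sqrt n\,K(0)\sup_\omega\big\|G\,1\{|G|>M_n\}e^{i\omega'X}\big\|_*.$$

Apply Lemma 1 at frequencies that nearly attain this supremum. Since $1+r=2(1+\delta)/(2+\delta)$, the upper bound in (9) follows.

For the lower bound, take symmetric runs with $A'=A$, $B'=B$ and $\ell=\lceil n^r\rceil$. Then $q=O(1/n)$. Put $G_t=MR_t$. Since $nh^s\to\infty$, there is a cube of side $o(h)$ and volume at least $q$ around the center $x_0$ of $[0,1]^s$.

Given the runs, draw the $X_t$ independently. When $R_t\ne0$, use the uniform density $f_1$ on this cube. Otherwise use the density $(1-qf_1)/(1-q)$ on $[0,1]^s$. Then $X_t$ is uniform, $E(G_t\mid X_t)=0$, and the law belongs to $\mathcal K$. Conditioning on the runs gives

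$$\operatorname{Var}\{nh^s\hat g(x_0)\}\ge\{K(0)+o(1)\}^2\operatorname{Var}\Big(\sum_{t=1}^nMR_t\Big).$$

Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** We choose inductively disjoint intervals $\Delta_j\subset[0,1]$ of lengths $\pi_j$, nonincreasing numbers $\sigma_j>0$, and increasing sample sizes $n_j$. Start with $n_0=1$ and $\sigma_0\|\varepsilon_0\|_p=B^{1/p}/2$. Put

$$u_j=j/\sqrt{n_j},\qquad 21\phi_j^2=2^{-j}A,\qquad q_j=(\phi_j/\sqrt{n_j})^{p/(p-1)},\qquad \ell_j=\lceil20q_jn_j\rceil.$$

Let $I_{j,t}$ be the absolute value of a run sequence with parameters $\ell_j$ and $q_j$. Let the $X_t$ be independent uniform variables and the $\varepsilon_t$ independent standard normal variables. All these sequences are independent.

For $k\le\infty$, let $P_k$ be the law of $\{(Y_t,X_t)\}$, where

$$Y_t=\theta_k+\sigma^{[k]}(X_t)\varepsilon_t+\sum_{j\le k}u_j1\{X_t\in\Delta_j\}(I_{j,t}/q_j-1),\qquad\theta_k=\sum_{j\le k}u_j.$$

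Here $\sigma^{[k]}$ equals $\sigma_j$ on $\Delta_j$ for $j\le k$, and equals $\sigma_0$ elsewhere.

At stage $j$, first choose $\pi_j$ and then $\sigma_j$ so small that

$$\pi_j(j/\phi_j)^p\le2^{-j-p}B,\qquad n_{j-1}\pi_j\le2^{-j}/20,\qquad \exp(j^2/\sigma_{j-1}^2)\,\sigma_j^2/\pi_j<1/100.$$

Then take $n_j$ so large that

$$q_jn_j\ge1,\qquad q_j\le1/40,\qquad \sqrt{n_{j-1}}\,u_j\le2^{-j}\min(1,\sigma_{j-1})/20.$$

One further lower bound on $n_j$ is imposed below.

By Lemma 2, the mixing sum of every $P_k$ is at most

$$\sum_j\ell_jq_j^r\le\sum_j21n_jq_j^{1+r}=\sum_j21\phi_j^2=A.$$

The last term of $Y_t$ has $p$-th absolute moment at most

$$\sum_j\pi_ju_j^pq_j^{1-p}=\sum_j\pi_j(j/\phi_j)^p\le2^{-p}B.$$

Hence $P_k\in\mathcal P$ and $\theta(P_k)=\theta_k$.

Let $P_j^\circ$ be defined like $P_j$, but with $u_j$ replaced by zero. This law is finitely dependent, belongs to $\mathcal P$, and does not depend on $n_j$. The instrument $1_{\Delta_j}/\pi_j$ shows that $V_0(P_j^\circ)\le\sigma_j^2/\pi_j$. For the event $E_n=\{\sqrt n|T_n-\theta_{j-1}|>1\}$, the hypothesis therefore gives

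$$\limsup_nP_j^\circ(E_n)\le\sigma_j^2/\pi_j.$$

Under $P_j$, the probability that $I_{j,t}=1$ for some $1\le t\le n_j$ is at most $q_j(n_j/\ell_j+2)\le1/10$. Conditionally on the contrary event, the sample is a $P_j^\circ$ sample in which $Y_t$ is shifted by $u_j$ whenever $X_t\notin\Delta_j$. Its likelihood ratio with respect to $P_j^\circ$ has second moment at most $\exp(j^2/\sigma_{j-1}^2)$. By the Cauchy–Schwarz inequality, we may take $n_j$ so large that $P_j(E_{n_j})\le1/5$.

The later stages change the law of the first $n_j$ observations, in total variation, by at most

$$n_j\sum_{i>j}\pi_i+\sqrt{n_j}\,(\theta_\infty-\theta_j)/\sigma_j\le1/10.$$

Since $\theta_\infty-\theta_{j-1}\ge j/\sqrt{n_j}$, we conclude that

$$P_\infty\big(\sqrt{n_j}\,|T_{n_j}-\theta_\infty|\ge j-1\big)\ge7/10\quad\text{for every }j.$$

Thus $Q=P_\infty$ has the required property. ∎

## References

[1] T. B. Armstrong and M. Kolesár, Sensitivity analysis using approximate moment condition models, Quant. Econ. 12 (2021), 77-108.

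[2] H. J. Bierens, Uniform consistency of kernel estimators of a regression function under generalized conditions, J. Amer. Statist. Assoc. 78 (1983), 699-707.

[3] R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005), 107-144.

[4] M. Carrasco and J.-P. Florens, On the asymptotic efficiency of GMM, Econometric Theory 30 (2014), 372-406.

[5] G. Chamberlain, Asymptotic efficiency in estimation with conditional moment restrictions, J. Econometrics 34 (1987), 305-334.

[6] P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994), 63-82.

[7] F. Han, R. Zhang, J. Feng and Z. Zhang, Uniform coverage rate of nonparametric kernel estimate under mixing dependent data, Adv. Appl. Stat. 6(3) (2006), 353-359.

[8] B. E. Hansen, Uniform convergence rates for kernel estimation with dependent data, Econometric Theory 24 (2008), 726-748.

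[9] L. P. Hansen, A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators, J. Econometrics 30 (1985), 203-238.

[10] I. A. Ibragimov, Some limit theorems for stationary processes, Theory Probab. Appl. 7 (1962), 349-382.

[11] Y. Kitamura, G. Tripathi and H. Ahn, Empirical likelihood-based inference in conditional moment restriction models, Econometrica 72 (2004), 1667-1714.

[12] H. Rieder, Robust Asymptotic Statistics, Springer, New York, 1994.

[13] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, Berlin, 2017.

[14] Y. Ritov and P. J. Bickel, Achieving information bounds in non and semiparametric models, Ann. Statist. 18 (1990), 925-938.

[15] A. W. van der Vaart and J. A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[16] Semiparametric efficiency bounds for moment restriction models with time series observations, preprint, arXiv:2612.30007, 2026.
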